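# Hardness of PAC learning is equivalent to non-trivial zero knowledge about samples, for efficient provers and constant rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-trivial zero knowledge implies that circuits are hard to PAC learn. Xiao (CCC 2009) showed that the converse has no relativizing proof. We show that an equivalence does hold once the verifier, like the learner, has private samples from an unknown distribution.

Our protocols are honest-verifier zero knowledge. Their provers are efficient, hold a witness but no samples, and discard their coins every constant number of rounds. The last condition holds in every constant-round protocol. For such protocols we prove:

1. Some property of distributions has a zero-knowledge argument but no efficient tester if and only if polynomial-size circuits are hard to learn in the distribution-free PAC model.
2. With a trusted setup that need not be samplable, some language that is hard for circuits has a reusable zero-knowledge argument, on an infinite set of input lengths, if and only if PAC learning is hard for non-uniform learners. In that case all of **NP** has such proofs on an infinite set of lengths.

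The main step turns a PAC learner for circuits into an algorithm that imitates any such prover from its transcripts, against a partner of unbounded complexity. We do not settle the question in the plain model.

## 1 Introduction

In Valiant's model [Val84], a learner sees examples $(X,f(X))$ and must predict $f$ on fresh points. Both $f$ and the distribution of $X$ are chosen in the worst case, and neither needs to be efficiently samplable. This makes hardness of learning a weak assumption, and a difficult one to use in cryptography.

Zero knowledge [GMR89] formalizes learning differently: a verifier learns nothing if it could have produced the conversation alone. Applebaum, Barak and Xiao [ABX08], building on Ostrovsky and Wigderson [OW93], observed that $\mathbf{ZK}\neq\mathbf{BPP}$ makes circuits hard to learn. Xiao [Xia09] asked whether the two statements are equivalent. He constructed an oracle relative to which learning is hard and $\mathbf{ZK}=\mathbf{BPP}$.

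That separation exploits a mismatch. A verifier holds a full description of its statement, while a learner holds only samples. Earlier work removes the mismatch by changing the learning problem, drawing the target from a samplable or known distribution [BFKL93, Nan20, HN23]. We leave Valiant's model unchanged and give the verifier the learner's access instead.

Proofs with sampling verifiers were introduced by Chiesa and Gur [CG18], and zero-knowledge versions appear in [CPS+26]. That line of work studies sample complexity. Our question is computational.

### 1.1 Our results

A *sampling problem* is a promise problem whose instances include a distribution that algorithms can sample. Let $\mathbf{BPP}_{\rm samp}$ be the class of sampling problems with an efficient tester.

Let $\mathbf{ZK}_{\rm samp}$ be the class of those with an honest-verifier computational zero-knowledge argument whose prover is efficient, holds a witness but no samples, and is *forgetful*. A forgetful prover discards its coins every $O(1)$ rounds. This covers constant-round protocols and their sequential repetitions.

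**Statements given by samples:** our first theorem is the analogue of the equivalence asked for in [Xia09].

**Theorem 1.1.** *Polynomial-size circuits are hard to learn in the distribution-free PAC model if and only if $\mathbf{ZK}_{\rm samp}\neq\mathbf{BPP}_{\rm samp}$. When learning is hard, a problem outside $\mathbf{BPP}_{\rm samp}$ has a two-message honest-verifier perfect zero-knowledge proof with an efficient prover.*

That hardness of learning gives a non-trivial protocol is essentially Vadhan's equivalence between learning and refutation [Vad17]. Our contribution is the converse, an Ostrovsky–Wigderson theorem for statements that have no short description.

Some limit on the prover is necessary. A prover that knows the whole distribution can prove in zero knowledge that it has small support rather than being uniform. No efficient tester can check this, unconditionally.

**Ordinary languages:** samples can also serve as a setup. A dealer gives the prover a short key and gives the verifier an unlimited supply of samples.

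**Theorem 1.2.** *For honest-verifier protocols with efficient forgetful provers, and setups that need not be samplable, the following are equivalent.*

1. *PAC learning is hard for non-uniform learners.*
2. *For some infinite set $N$ of lengths and some setup on $N$, a language without polynomial-size circuits on $N$ has a reusable zero-knowledge argument.*
3. *For some infinite set $N$ and some setup on $N$, every language in* **NP** *has a two-message reusable zero-knowledge proof, and some language in* **NP** *has no polynomial-size circuits on $N$.*

Both theorems change the model of proof. Neither gives $\mathbf{ZK}\neq\mathbf{BPP}$ in the plain model, and neither answers the algebrization question of [Xia09].

### 1.2 Our techniques

**Proving Theorem 1.1:** Ostrovsky and Wigderson decide a language by inverting its simulator on the conversation so far. This fails here, because the simulator's randomness includes samples from an arbitrary distribution. Finding samples that explain the verifier's message may take exponentially many draws. Algorithms for learning interactive processes [NR06, HN23] do not apply directly either, since they assume that the process is efficiently generated.

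We use the simulator only as a source of training data, and we learn the *prover*. Transcripts are not examples of a small circuit, since the prover's coins are hidden and change in each session. So we use the learner twice.

First, a learner yields an inverter. We use it, only in the analysis, to show that a small circuit approximates the conditional probability of the prover's next bit. The verifier might steer the conversation toward points where the inverter fails. We prevent this by inverting one round at a time, with the verifier's messages already fixed. Each round increases the size polynomially, which is why the prover must be forgetful.

Second, we learn this conditional probability. The approximating circuit grows with its accuracy, so its error cannot be made small relative to the learner's sample size. We therefore need a regression algorithm that tolerates error, and we build one from the PAC learner.

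**Proving Theorem 1.2:** a labelled example and an unlabelled one together act as an oblivious transfer. As in [Kil88], oblivious transfer can replace the commitments in a zero-knowledge proof. We apply this to the three-coloring protocol of [GMW91].

## 2 Preliminaries

We write $\Delta$ for statistical distance and $U$ for a uniform string of the appropriate length. The size of a circuit is the length of its description. Every $s$-bit string describes a circuit on $s$ inputs, and any Boolean circuit can be padded to this form with polynomial overhead. Size and accuracy parameters are given in unary.

**PAC learning:** learning is *easy* if there is a probabilistic polynomial-time (PPT) algorithm with the following guarantee. For every $s$, every $\varepsilon>0$, every circuit $f$ of size $s$ and every distribution $X$ on $\{0,1\}^s$, given examples $(X,f(X))$, it outputs with probability at least $1-\varepsilon$ a circuit $h$ with $\Pr[h(X)\ne f(X)]\le\varepsilon$. Otherwise learning is *hard*. A non-uniform learner also receives polynomial advice depending on $s$ and $\varepsilon$.

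We use two known results. Both also hold with non-uniform algorithms in the hypothesis and the conclusion.

**Theorem 2.1** ([ABX08], with [GGM86, HILL99, IL89, OW93]). *If learning is easy, there is a PPT algorithm $\mathsf{Inv}$ such that for every circuit $C$, every $\delta>0$ and uniform $\rho$,*
$$\Delta\big((\rho,C(\rho)),\ (\mathsf{Inv}(C,\delta,C(\rho)),C(\rho))\big)\le\delta .$$

A *predictor* receives labelled examples and a fresh point drawn from $X$, and guesses the label of that point.

**Theorem 2.2** ([Sch90]). *If a PPT predictor is correct with probability at least $1/2+1/\mathrm{poly}(s)$ for all large $s$, all $f$ of size $s$ and all $X$, then learning is easy.*

**Strategies:** a protocol has a known format, which fixes the number of rounds and the message lengths. In each round the verifier speaks first. We write $\langle P,E\rangle$ for the transcript of strategies $P$ and $E$ run with independent coins.

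A prover strategy is *$c$-forgetful* if its rounds form consecutive blocks of at most $c$ rounds, it draws fresh uniform coins $r$ for each block, and each message is a function of $r$ and the transcript so far. Its size is the size of a circuit for this function. We take the size to be at least the transcript length.

**Sampling problems:** an instance is a pair $(x,D)$, where $x\in\{0,1\}^n$ and $D$ is any distribution on strings of a fixed polynomial length. A superscript $D$ denotes access to independent private samples. A problem is in $\mathbf{BPP}_{\rm samp}$ if a PPT algorithm $T^D(x)$ is correct with probability at least $2/3$ on all long enough YES and NO instances.

**Zero knowledge:** a problem is in $\mathbf{ZK}_{\rm samp}$ if there are a constant $c$, PPT algorithms $P,V,S$ with $P$ being $c$-forgetful, and a polynomial-length witness $w$ for each YES instance, satisfying the following.

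- Completeness: on long enough YES instances, $V^D(x)$ accepts $P(x,w)$ with probability at least $2/3$.
- Soundness: for every PPT $P^*$ with access to $D$, on long enough NO instances $V^D(x)$ accepts $P^*$ with probability at most $1/3$.
- Zero knowledge: for every polynomial $p$, on long enough YES instances no circuit of size $p(n)$ distinguishes $\langle P(x,w),V^D(x)\rangle$ from $S^D(x)$ with advantage $1/p(n)$.

Only the transcript must be simulated, which makes our triviality results stronger. The protocols we construct simulate the verifier's whole view. They also have soundness error $2^{-n}$ against unbounded provers that know $D$, and we call such protocols *proofs*.

**Setups:** a *setup* on an infinite set $N$ gives, for each $n\in N$, an arbitrary distribution on pairs $(K,D)$, where $K$ is a key of polynomial length.

A *reusable zero-knowledge argument* for a language is defined as above for input lengths in $N$, with these changes:

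- The prover receives $K$ and a witness depending only on $x$.
- All probabilities include the choice of $(K,D)$.
- Cheating provers and distinguishers are polynomial-size circuits with access to $D$, chosen before the setup is drawn.
- Any polynomial number of real transcripts must be indistinguishable from equally many simulated ones, all generated under the same $(K,D)$.

## 3 Statements given by samples

The main technical result is that forgetful strategies can be imitated.

**Theorem 3.1.** *Suppose learning is easy, and fix a constant $c$. There is a PPT algorithm $A$ such that for every $c$-forgetful strategy $P$ of size $s$, every strategy $E$ of any complexity, and every $\varepsilon\in(0,1)$, the following holds. Given $s$, $\varepsilon$, the format and independent samples of $\langle P,E\rangle$, with probability at least $1-\varepsilon$ the algorithm outputs a circuit for a strategy $P^*$ with*
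$$\Delta(\langle P^*,E\rangle,\langle P,E\rangle)\le\varepsilon.$$
*If the learner is non-uniform, the same holds with a non-uniform $A$.*

*Proof.* For each position $j$ at which the prover sends a bit, let $H_j$ be the preceding part of $\langle P,E\rangle$. Let $\eta_j(h)$ be the probability that this bit is 1 given $H_j=h$. We use two lemmas, proved in the following subsections. Both assume that learning is easy.

**Lemma 3.2** (A small approximator exists). *For every $j$ and $\gamma>0$ there is a circuit $p$ with values in $[0,1]$ and size $\mathrm{poly}(s/\gamma)$ such that $\mathbb E|p(H_j)-\eta_j(H_j)|\le\gamma$. The polynomial does not depend on $P$ or $E$.*

**Lemma 3.3** (Regression). *There is a PPT algorithm with the following guarantee. Let $(X,Y)$ be any distribution on $\{0,1\}^s\times\{0,1\}$, and let $\eta(x)=\mathbb E[Y\mid X=x]$. Let $p$ be any circuit of size $s$ with values in $[0,1]$. Given $s$, $\gamma$ and samples, with probability at least $1-\gamma$ the algorithm outputs a circuit $q$ with dyadic values in $[0,1]$ such that*
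$$\mathbb E(q(X)-\eta(X))^2\le\mathbb E(p(X)-\eta(X))^2+\gamma.$$

Set $\gamma=\varepsilon^2/(2s^2)$. For each $j$, apply Lemma 3.3 to the pair consisting of $H_j$ and bit $j$, with the size bound of Lemma 3.2. With probability at least $1-s\gamma\ge1-\varepsilon$, every resulting $q_j$ has squared error at most $2\gamma$. In that case
$$\mathbb E|q_j(H_j)-\eta_j(H_j)|\le\sqrt{2\gamma}=\varepsilon/s .$$

The strategy $P^*$ sends 1 at position $j$ after history $h$ with probability $q_j(h)$.

By Proposition A.1, the law of $E$'s next message given the transcript does not depend on the prover. We may therefore couple the two interactions bit by bit so that they can first differ only at a prover bit. They first differ at position $j$ with probability at most $\mathbb E|q_j(H_j)-\eta_j(H_j)|$. Summing over at most $s$ positions proves the theorem. ■

*Proof of Theorem 1.1.* Suppose learning is easy, and let $(P,V,S)$ place a problem in $\mathbf{ZK}_{\rm samp}$. Let $s=\mathrm{poly}(n)$ bound the size of $P(x,w)$, and set $\varepsilon=1/100$.

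The tester runs $A$ on independent outputs of $S^D(x)$ to obtain $P^*$. It enforces $A$'s time bound, and uses a fixed strategy if the output is malformed. It then runs $P^*$ against $V^D(x)$ with fresh samples and outputs the verifier's decision.

On a NO instance, training $P^*$ and then running it is a PPT cheating strategy with access to $D$. So the tester accepts with probability at most $1/3$.

On a YES instance, suppose first that $A$ receives real transcripts. Apply Theorem 3.1 with $E=V^D(x)$. By Proposition A.1, the verifier's acceptance probability given the transcript does not depend on the prover. Hence the tester accepts with probability at least $2/3-2\varepsilon$.

Now replace the $k=\mathrm{poly}(n)$ real transcripts by simulated ones, one at a time. If the acceptance probability changes by more than $\varepsilon$ in total, some step changes it by more than $\varepsilon/k$. By averaging, we can fix the other transcripts, all coins and the verifier's samples while keeping this gap. The result is a polynomial-size distinguisher, contradicting zero knowledge.

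So the tester accepts YES instances with probability at least $0.63$. A constant number of repetitions places the problem in $\mathbf{BPP}_{\rm samp}$. The reverse inclusion holds using the empty protocol.

For the other direction, consider a sampling version of the problem $\mathsf{Learnability}$ of [ABX08]:

- $(1^n,D)$ is a YES instance if $D=(X,f(X))$ for a circuit $f$ of size $n$.
- It is a NO instance if $D=(X,B)$, where $B$ is an independent uniform bit.

The verifier draws $n$ samples and sends the points without their labels. The prover uses $f$ to label them, and the verifier accepts if all labels are correct. Completeness is perfect, and on NO instances any prover succeeds with probability at most $2^{-n}$. The verifier already knows the honest reply, so simulation is perfect.

If this problem is in $\mathbf{BPP}_{\rm samp}$, Proposition A.2 turns its tester into a predictor with inverse-polynomial advantage for every $f$ and $X$. Learning is then easy by Theorem 2.2. ■

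### 3.1 A small approximator exists

*Proof of Lemma 3.2.* Consider the block containing position $j$, and let $r$ be its coins. For a transcript prefix $h$, let $\pi_h$ be the law of $r$ given $h$. By Proposition A.1, $\pi_h$ is uniform on the coins consistent with $h$. In particular, appending a message of $E$ does not change it.

We define circuits $G_h$ whose outputs approximate $\pi_h$, and write $d(h)=\Delta(G_h(U),\pi_h)$. At the start of the block, $G_h$ is the identity and $d(h)=0$.

Suppose $G_\tau$ is defined for a prefix $\tau$ ending at a round boundary. Let $v$ be $E$'s next message, and fix a length $\ell$. Let $M(r)$ be the first $\ell$ bits of the prover's reply to $(\tau,v)$ on coins $r$. Put $C=M\circ G_\tau$. For $u\in\{0,1\}^\ell$, define
$$G_{\tau,v,u}(\rho')=G_\tau\big(\mathsf{Inv}(C,\delta,u;\rho')\big),$$
where $\rho'$ denotes the inverter's coins.

We claim that for *every* pair $(\tau,v)$ of positive probability,
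$$\mathbb E\big[d(\tau,v,u)\mid\tau,v\big]\le 2d(\tau)+\delta. \tag{3.1}$$
Given $(\tau,v)$, we have $r\sim\pi_\tau$ and $u=M(r)$. Let $r'=G_\tau(U)$ and $u'=M(r')$. Consider the four distributions
$$(r,u),\qquad (r',u'),\qquad (G_{\tau,v,u'}(U),u'),\qquad (G_{\tau,v,u}(U),u).$$
The first two are within $d(\tau)$. The middle two are within $\delta$, by Theorem 2.1 applied to $C$. The last two are within $\Delta(u,u')\le d(\tau)$. The distance between the first and the last is exactly the left side of (3.1), which proves the claim.

Apply (3.1) to each completed round of the block, and once more to the part of the current message before position $j$. There are at most $c$ applications, so $\mathbb E\,d(H_j)\le2^c\delta$.

Each application takes time polynomial in $s$, $1/\delta$ and the size of the previous circuit. Since $c$ is constant, one randomized circuit of size $\mathrm{poly}(s/\delta)$ can construct $G_h$ from $h$, sample coins from it, and compute the prover's next bit on those coins. This bit is 1 with probability within $d(h)$ of $\eta_j(h)$.

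Let $p(h)$ be the average of $k$ independent such bits, where $k$ is a power of two. Its expected absolute error is at most $2^c\delta+1/(2\sqrt k)$. Take $\delta=\gamma/2^{c+1}$ and $\gamma^{-2}\le k<2\gamma^{-2}$, and fix the coins by averaging. ■

The circuit $p$ depends on the prover's witness, and the algorithm $A$ never constructs it. Only its existence and size are used.

### 3.2 Regression from realizable learning

We first show how to detect correlation. The argument is in the spirit of learning by refutation [Vad17, KL18]. In this subsection Boolean functions take values in $\{\pm1\}$.

**Lemma 3.4.** *Suppose learning is easy. There are a PPT algorithm and an efficiently computable $k=\mathrm{poly}(s/\beta)$ with the following guarantee. Let $(X,Z)$ be any distribution with $Z\in\{\pm1\}$ such that $\mathbb E[Zf(X)]\ge\beta$ for some circuit $f$ of size $s$. Given $s,\beta,\delta$ and samples, with probability at least $1-\delta$ the algorithm outputs a Boolean circuit $g$ with $\mathbb E[Zg(X)]\ge1/(4k)$.*

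*Proof.* Form a new labelled example from $k$ samples and a uniform sign $b$. The point is $(X_i,bZ_i)_{i\le k}$ and the label is $b$. For odd $k$, consider the concept
$$F\big((x_i,z_i)_{i\le k}\big)=\operatorname{sign}\sum_i z_if(x_i).$$
It has size $\mathrm{poly}(k,s)$. By Hoeffding's inequality, it disagrees with $b$ with probability at most $e^{-\beta^2k/2}$.

Let $m(k)\ge1$ be a polynomial bound on the number of examples the learner uses for this size and $\varepsilon=0.01$. Take the least odd $k$ with $m(k)e^{-\beta^2k/2}\le0.01$. Then $k=\mathrm{poly}(s/\beta)$, and the entire training set is within distance $0.01$ of one labelled by $F$. So with probability at least $0.98$ the learner outputs a circuit $Q$ that disagrees with $b$ with probability at most $0.02$.

Fix such a $Q$. Let $a_j$ be its expectation on $k$ independent samples in which the last $k-j$ signs are negated. Then
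$$(a_k-a_0)/2=\mathbb E[bQ]\ge0.96.$$

Choose $j\in[k]$ and $t\in\{\pm1\}$ uniformly. Fill the positions before $j$ with samples, and the positions after $j$ with samples whose signs are negated. Define
$$g(x)=t\cdot Q(\ldots,(x,t),\ldots),$$
with $(x,t)$ in position $j$.

For fixed $j$, the expected correlation of $g$ with $Z$ is
$$\tfrac12\,\mathbb E\big[Q(\ldots,(X,Z),\ldots)-Q(\ldots,(X,-Z),\ldots)\big]=\tfrac12(a_j-a_{j-1}).$$
Averaging over $j$ gives at least $0.96/k$. Correlations are at most 1, so $g$ has correlation at least $1/(2k)$ with probability at least $0.46/k$.

Repeat the whole procedure $O(k\log(2/\delta))$ times. Estimate each candidate's correlation to within $1/(8k)$ on fresh samples, and output the best. ■

*Proof of Lemma 3.3.* We use a standard potential argument, as in [KK09, TTV09]. Let $\Phi(q)=\mathbb E(q(X)-\eta(X))^2$. Given a current $q$, we can sample a sign $Z$ with conditional mean $Y-q(X)$. It satisfies $\mathbb E[Zg(X)]=\mathbb E[(\eta-q)g]$ for every $g$.

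Suppose $\Phi(q)>\Phi(p)+\gamma$. By convexity,
$$\Phi(p)\ge\Phi(q)-2\,\mathbb E[(\eta-q)(p-q)].$$
So at least one of $p$ and $-q$ has correlation at least $\gamma/4$ with $Z$.

If $p$ does, write $p=\int_0^1\frac{1+f_\theta}{2}\,d\theta$, where $f_\theta$ is $+1$ when $p>\theta$ and $-1$ otherwise. Then either the constant 1 or some $f_\theta$ has correlation at least $\gamma/4$. These are Boolean circuits of size $\mathrm{poly}(s)$, so Lemma 3.4 applies with $\beta=\gamma/4$. Its parameter $k$ does not depend on the size of $q$.

Let $\alpha$ be the largest power of two that is at most $\min(\gamma/4,1/(4k))$. Start with $q=0$ and repeat the following stage.

1. Run Lemma 3.4 on $(X,Z)$ to obtain a Boolean circuit $g$.
2. Estimate the correlations of $g$ and $-q$ with $Z$ to within $\alpha/4$.
3. If both estimates are below $3\alpha/4$, output $q$. Otherwise let $g'$ be a candidate whose estimate is at least $3\alpha/4$. Replace $q$ by $q+(\alpha/2)g'$, truncated to $[0,1]$.

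Assume that all estimates are accurate and that Lemma 3.4 succeeds whenever its hypothesis holds. If $\Phi(q)>\Phi(p)+\gamma$, some candidate has correlation at least $\alpha$, so the algorithm does not stop.

At each update, $g'$ has correlation at least $\alpha/2$ and $|g'|\le1$. Truncation cannot increase $\Phi$, so the potential falls by at least
$$2(\alpha/2)^2-(\alpha/2)^2=\alpha^2/4.$$
There are therefore at most $4/\alpha^2+1$ stages, and we stop after this many in any case.

Each stage adds polynomially many gates and $O(\log(1/\alpha))$ bits of precision to $q$. Allowing failure probability $\gamma\alpha^2/5$ per stage completes the proof. ■

## 4 Ordinary languages

We first need one distribution on learning problems that defeats all small predictors.

**Lemma 4.1.** *Suppose learning is hard for non-uniform learners. Then there are an infinite set $M$ and distributions $\mathcal H_m$, for $m\in M$, on pairs $(f,X)$ with $f$ of size $m$, such that every polynomial-size predictor has negligible advantage on $\mathcal H_m$ along $M$.*

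*Proof.* Consider the zero-sum game in which one player chooses a deterministic predictor of size $m^a$ and the other chooses $(f,X)$. The payoff is the probability of a correct prediction minus $1/2$. The first player has finitely many strategies, so the minimax theorem applies.

Suppose that for some $a$ the value is at least $m^{-a}$ for all large $m$. Take an optimal mixture of predictors. By a Chernoff bound and a union bound over all inputs, a polynomial-size list drawn from the mixture approximates its output probability on every input to within $m^{-a}/2$. A random member of this list has advantage at least $m^{-a}/2$ for all $(f,X)$. Theorem 2.2 then makes learning easy, a contradiction.

So we can choose $m_1<m_2<\cdots$ such that the game with parameters $m_a$ and $a$ has value below $m_a^{-a}$. Let $\mathcal H_{m_a}$ be a mixed strategy of the second player witnessing this. ■

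*Proof of Theorem 1.2.* Item 3 immediately implies item 2.

**Item 2 implies item 1:** suppose non-uniform learning is easy, and let $L$ have a reusable zero-knowledge argument on $N$. Run the tester from the proof of Theorem 1.1 with a randomly drawn setup.

If $x\notin L$, soundness bounds its acceptance probability by $1/3$. If $x\in L$, Theorem 3.1 applies for every fixed $(K,D)$. So the tester accepts with probability at least $2/3-2\varepsilon$ when trained on real transcripts. By reusable zero knowledge, it accepts with probability at least $0.63$ when trained on simulated ones.

The tester uses only samples from $D$, never $K$. Repeat it with $O(n)$ independent setups to make the error smaller than $2^{-n}$. Then fix samples and coins that work for all $x\in\{0,1\}^n$. This gives polynomial-size circuits for $L$ on $N$.

**Item 1 implies item 3:** take $M$ and $\mathcal H_m$ from Lemma 4.1, and let $N=\{m^3:m\in M\}$. The setup for length $m^3$ draws $(f,X)$ from $\mathcal H_m$ and sets
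$$K=f,\qquad D=(X,f(X),X'),$$
where $X'$ is an independent copy of $X$.

We first exhibit a hard language. Its instances consist of $100m$ labelled examples and a string $u$, padded to length $m^3$. An instance is in the language if $u$ extends to an $m$-bit description of a circuit consistent with the examples. This language is in **NP**.

Polynomial-size circuits for it on $N$ would let us find a consistent circuit bit by bit. The probability that some circuit with error above $1/10$ is consistent with the examples is at most $2^me^{-10m}$. We would thus obtain a predictor with constant advantage, contradicting Lemma 4.1.

Now let $L\in\mathbf{NP}$. Reduce the input to a graph with $e\ge1$ edges, and the witness to a three-coloring. Encode colors by two bits. Run $ne$ independent copies of the following protocol in parallel, and accept if all copies accept.

1. The verifier chooses a uniform edge. For each vertex and each of its two color bits, it draws a sample $(X,f(X),X')$. It sends $X$ if the vertex is an endpoint of the edge, and sends $X'$ otherwise.
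2. The prover randomly permutes the colors. It sends each color bit XORed with the value of $f$ on the corresponding point.
3. The verifier unmasks the two endpoints and checks that they have distinct valid colors.

Completeness is perfect.

For soundness, fix any $(f,X)$. The points sent are independent copies of $X$ whichever edges were chosen. So the points and the prover's reply determine a two-bit value for every vertex in every copy, independently of the chosen edges. If the graph is not three-colorable, each copy has an edge that fails the check. The verifier accepts with probability at most $(1-1/e)^{ne}\le2^{-n}$.

The simulator runs the verifier. It gives the endpoints a uniform pair of distinct colors, masked with the labels it knows. For all other vertices it outputs uniform bits.

Take polynomially many real sessions, and replace every mask of the form $f(X')$ by an independent uniform bit. The resulting views have exactly the simulated distribution. With the coloring hardwired, a distinguisher for the views therefore distinguishes true labels from random labels on the points $X'$. Everything else it needs, including further samples from $D$, can be generated from labelled examples. By Proposition A.2 and Lemma 4.1, its advantage is negligible. ■

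## 5 Open Questions

We do not know whether Theorem 1.1 holds for efficient provers that keep secret coins for polynomially many rounds. Only Lemma 3.2 uses forgetfulness. The obstacle is a verifier that is both adaptive and impossible to simulate by a small circuit.

Our protocols are zero knowledge only for honest verifiers. A cheating verifier in Section 4 can obtain labels of points it chooses. Does distribution-free hardness of learning suffice for security against such verifiers?

Finally, in the plain model it remains open whether an algebrizing proof, in the sense of [AW09], can derive $\mathbf{ZK}\neq\mathbf{BPP}$ from hardness of learning.

## A Technical lemmas

Both facts below are standard.

**Proposition A.1.** *Given a transcript prefix, the private randomness of the two parties is independent. Each party's randomness has its original law, conditioned on producing that party's messages. This conditional law does not depend on the other party's strategy.*

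*Proof.* A prefix occurs exactly when each party produces its own messages in response to the other's. This is the intersection of two events, each depending on one party's randomness alone. Private samples count as part of that randomness. ■

**Proposition A.2.** *Suppose an algorithm $T$, which may draw additional labelled examples, accepts $k$ correctly labelled points with probability $\delta$ more than it accepts $k$ randomly labelled points. Then a predictor making one call to $T$ is correct with probability $1/2+\delta/k$. This holds for fixed $(f,X)$ and on average over any distribution on such pairs.*

*Proof.* Let $a_j$ be the acceptance probability when the first $j$ labels are correct and the rest are uniform. The predictor picks a uniform $j\in[k]$ and places its challenge in position $j$ with a uniform label $t$. It uses correct labels before position $j$ and uniform labels after it. It outputs $t$ if $T$ accepts and $1-t$ otherwise.

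When $t$ is correct, $T$ accepts with probability $a_j$. When $t$ is wrong, $T$ accepts with probability $2a_{j-1}-a_j$. So the prediction is correct with probability $1/2+a_j-a_{j-1}$. Averaging over $j$ gives the claim. ■
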